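\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,xspace}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\eps}{\varepsilon}
\newcommand{\CutTwice}{\textsc{CutTwice}\xspace}
\newcommand{\CloseSort}{\textsc{CloseSort}\xspace}

\title{Cut Twice: Exact Maximum-Likelihood Aggregation of\\
Distorted Rank-Two Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finding the most likely ranking from pairwise probabilities is NP-hard. Liu,
Chen and Yan recently solved the problem when the log-odds matrix has rank
exactly two, $W_{ij}=\det(h_i,h_j)$. We show that it stays exactly solvable when
an adversary multiplies each entry by its own factor between $1$ and the plastic
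number $\rho=1.3247\ldots$, the real root of $\rho^3=\rho+1$. Equivalently,
every entry of a rank-two matrix may carry a relative error of about $13.97\%$.
This class has nonempty interior among all skew-symmetric matrices, and angular
sorting is no longer optimal on it.

The proof shows that along some optimal ranking the vectors $h_i$ turn by at
most $3\pi$. This leads to \CutTwice, which finds an optimum with two minimum
cuts and needs neither the vectors nor the multipliers. It takes $O(n^3)$
arithmetic operations, or $n^{2+o(1)}$ time for polynomially bounded integer
entries.

The constant $\rho$ is sharp for both the turning bound and the algorithm, and
the problem is NP-hard for every distortion bound above $2$. The same algorithm
is exact for signed powers of rank-two matrices with exponent in $[0,1]$. The
two endpoints are the previously known sign-only and weighted cases.
\end{abstract}

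\section{Introduction}

Votes, match results and judgments of model outputs compare items in pairs, and
the comparisons may contain cycles. Suppose that $i$ beats $j$ with probability
$p_{ij}=1-p_{ji}\in(0,1)$. The likelihood of a ranking $\sigma$ of the $n$ items
is
\begin{equation}\label{eq:lik}
 \mathcal L(\sigma)=\prod_{r<s}p_{\sigma_r\sigma_s}.
\end{equation}
Its maximization is a weighted feedback arc set problem on the log-odds
$W_{ij}=\log(p_{ij}/p_{ji})$, and is NP-hard~\cite{alon}.

Two exact results are known for planar factors $h_i\in\R^2$. If
$W_{ij}=\sgn\det(h_i,h_j)$, some cyclic shift of the angular order is
optimal~\cite{vr,rvm}. If $W_{ij}=\det(h_i,h_j)$, which describes every skew
matrix of rank two, Liu, Chen and Yan~\cite[Theorem~1]{lcy} prove that the
angular order starting at $-\sum_i h_i$ is optimal. Their algorithm is called
\CloseSort.

Rank two is a fragile hypothesis, since it leaves only $2n-3$ free parameters
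among $\binom n2$ entries. The stability theorem of~\cite{lcy} certifies
optimality under a residual whose \emph{total} absolute size is below a certain
gap, and that gap is no larger than a single matrix entry. We allow a constant
relative error in \emph{all} entries at once. Call $W$
\emph{$\kappa$-distorted} if
\begin{equation}\label{eq:dist}
 W_{ij}=c_{ij}\det(h_i,h_j),\qquad 1\le c_{ij}=c_{ji}\le\kappa .
\end{equation}
The setting of~\cite{lcy} is $\kappa=1$. For every $\kappa>1$, all cyclic shifts
of the angular order can be suboptimal (Section~\ref{sec:tight}). An optimal
ranking may go around the origin more than once, so we bound how far it goes and
then choose a lap for each item.

We prove three results.
\begin{enumerate}
\item \textbf{Exact aggregation under distortion.} Two minimum cuts solve every
$\rho$-distorted instance, where $\rho^3=\rho+1$ (Theorem~\ref{thm:main}).
\item \textbf{Tightness and hardness.} For each $\kappa>\rho$ the algorithm
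fails on a six-item instance (Theorem~\ref{thm:tight}). For each $\kappa>2$ the
problem is NP-hard (Theorem~\ref{thm:hard}).
\item \textbf{From signs to weights.} The algorithm is also exact for
\begin{equation}\label{eq:power}
 W_{ij}=\sgn(\det(h_i,h_j))\,|\det(h_i,h_j)|^\gamma,\qquad 0\le\gamma\le1
\end{equation}
(Theorem~\ref{thm:power}), so it covers both earlier classes.
\end{enumerate}
Table~\ref{tab:cmp} summarizes the comparison.

\begin{table}[ht]
\centering
\caption{Exact ranking with planar factors, given the dense matrix.}
\label{tab:cmp}
\begin{tabular}{lll}
\toprule
Result & Input class & Complexity\\
\midrule
Cyclic shifts~\cite{vr,rvm} & $\gamma=0$ & $O(n^2)$\\
\CloseSort~\cite{lcy} & $\kappa=1$, or $\gamma=1$ & $O(n^2)$\\
\CutTwice & all $\kappa\le\rho$, or all $\gamma\in[0,1]$ & two minimum cuts\\
Theorem~\ref{thm:hard} & any fixed $\kappa>2$ & NP-hard\\
\bottomrule
\end{tabular}
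\end{table}

\section{Setup and feedback-arc reduction}

Given a skew matrix $W$, draw an arc $i\to j$ of weight $W_{ij}$ whenever
$W_{ij}>0$. The \emph{cost} $C(\sigma)$ is the weight of the arcs that point
backward in $\sigma$, and an order of least cost is \emph{optimal}. For
log-odds,
\[
 \log\mathcal L(\sigma)=\sum_{i<j}\log\max(p_{ij},p_{ji})-C(\sigma),
\]
so the optimal orders are the maximizers of~\eqref{eq:lik}. Suppose $\sigma$ is
optimal, and let $R$ consist of the pairs $(i,j)$, with $i$ before $j$ in
$\sigma$, that another given order reverses. Comparing the two costs gives
\begin{equation}\label{eq:swap}
 \sum_{(i,j)\in R}W_{ij}\ge0 .
\end{equation}

Throughout, $W_{ij}$ has the sign of $\det(h_i,h_j)$, as in~\eqref{eq:dist}
and~\eqref{eq:power}. Items with a zero row can go anywhere. We delete them, so
that every $h_i$ is nonzero. For an arc $i\to j$, let $\angle_{ij}\in(0,\pi)$ be
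the angle from $h_i$ to $h_j$. A \emph{lift} of an order assigns to each $h_i$ a
real polar angle $\theta_i$ so that the angles are nondecreasing along the
order. Its \emph{turn} is $\max_i\theta_i-\min_i\theta_i$. We write
$t_+=\max(t,0)$ and $t_-=\max(-t,0)$.

Fix an arc $a\to b$ and put
\[
 H=\{i:W_{ai}>0\}\cup\{i:W_{ai}=0,\ W_{ib}>0\}.
\]
For an arc $i\to j$, let $\omega_{ij}=1$ if $i\notin H$ and $j\in H$, and let
$\omega_{ij}=0$ otherwise. For labels $\ell\in\mathbb Z^n$ define
\[
 k_{ij}(\ell)=\omega_{ij}+\ell_i-\ell_j,\qquad
 G(\ell)=\sum_{i\to j}W_{ij}\,k_{ij}(\ell)_+ .
\]
These quantities are computed from $W$ alone.

\begin{proposition}[Labels are laps]\label{prop:laps}
Measure polar angles $\theta_i\in\R$ from $h_a$, and let
$\ell_i=\lfloor\theta_i/2\pi\rfloor$. Every arc satisfies
\begin{equation}\label{eq:laps}
 \theta_j-\theta_i=\angle_{ij}-2\pi k_{ij}(\ell).
\end{equation}
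Hence, for any labels, $\sum k_{ij}=\frac1{2\pi}\sum\angle_{ij}>0$ around every
directed cycle.
\end{proposition}

\begin{proof}
Let $\phi_i=\theta_i-2\pi\ell_i\in[0,2\pi)$. Then $H=\{i:\phi_i<\pi\}$. The
difference $\phi_j-\phi_i$ is either $\angle_{ij}$ or $\angle_{ij}-2\pi$. Since
$0<\angle_{ij}<\pi$, the second case occurs exactly when
$\phi_j<\pi\le\phi_i$. This proves~\eqref{eq:laps}. Every label vector arises
from some choice of angles, and summing~\eqref{eq:laps} gives the last claim.
\end{proof}

\section{Cut twice: the exact algorithm}

By Proposition~\ref{prop:laps}, the arcs with $k_{ij}\ge1$ meet every directed
cycle. The function $G$ bounds their weight from above, and overcounts only on
arcs with $k_{ij}\ge2$. A lift of turn at most $3\pi$ has no such arc.

\begin{center}
\fbox{\begin{minipage}{0.88\linewidth}
\textbf{Algorithm 1: \CutTwice$(W)$}
\begin{enumerate}
\item Compute $H$ and $\omega$, and set $\ell=0$.
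\item Do the following twice: find $x\in\{0,1\}^n$ minimizing $G(\ell+x)$, and
replace $\ell$ by $\ell+x$.
\item Return any topological order of the arcs with $k_{ij}(\ell)\le0$.
\end{enumerate}
\end{minipage}}
\end{center}

Each minimization is one minimum cut. Indeed, the term
$W_{ij}(k_{ij}+x_i-x_j)_+$ vanishes if $k_{ij}<0$, equals $W_{ij}x_i(1-x_j)$ if
$k_{ij}=0$, and is affine in $x$ if $k_{ij}>0$. Up to a constant, the sum is the
capacity of a cut in a network on the items, a source and a sink. Items with
$x_i=1$ lie on the source side, and the linear terms become source or sink arcs.

\begin{lemma}[Two cuts suffice]\label{lem:cuts}
If an order $\sigma$ has a lift of turn at most $3\pi$, then the output $\tau$
and the final labels $\ell$ of \CutTwice satisfy
$C(\tau)\le G(\ell)\le C(\sigma)$.
\end{lemma}

\begin{proof}
Every backward arc of $\tau$ has $k_{ij}(\ell)\ge1$, which gives the first
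inequality.

Let $\ell^*$ be the labels of the lift. By~\eqref{eq:laps}, forward arcs of
$\sigma$ have $k_{ij}(\ell^*)\le0$. Backward arcs have
$0<2\pi k_{ij}(\ell^*)\le3\pi+\angle_{ij}<4\pi$, so $k_{ij}(\ell^*)=1$. Thus
$G(\ell^*)=C(\sigma)$. Adding a constant to all labels preserves $G$, so we may
assume $\ell^*\in\{0,1,2\}^n$.

What remains is the usual descent argument for convex functions of label
differences~\cite{ks}. Such functions are submodular:
$G(y\vee z)+G(y\wedge z)\le G(y)+G(z)$, where $\vee$ and $\wedge$ are
coordinatewise maximum and minimum. Let $s$ be the labels after the first cut.
Then $s$ minimizes $G$ on $\{0,1\}^n$, and $s+\mathbf1$ minimizes it on
$\{1,2\}^n$. Put $\ell'=\ell^*\vee s$ and $\ell''=\ell'\wedge(s+\mathbf1)$.
Since $\ell^*\wedge s\in\{0,1\}^n$ and $\ell'\vee(s+\mathbf1)\in\{1,2\}^n$,
submodularity gives $G(\ell'')\le G(\ell')\le G(\ell^*)$. Finally,
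$\ell''\in s+\{0,1\}^n$ is a candidate for the second cut.
\end{proof}

The main work is the next lemma, which is proved in Section~\ref{sec:turn}.

\begin{lemma}[Turning bound]\label{lem:turn}
If $W$ is $\rho$-distorted, some optimal order has a lift of turn at most
$3\pi$.
\end{lemma}

\begin{theorem}[Exact aggregation under distortion]\label{thm:main}
Given only a $\rho$-distorted matrix $W$, \CutTwice returns an optimal order,
and hence a global maximizer of~\eqref{eq:lik}. It can be implemented with
$O(n^3)$ arithmetic operations. For integer entries bounded by a polynomial in
$n$, it can be implemented in deterministic time $n^{2+o(1)}$.
\end{theorem}

\begin{proof}
Optimality follows from Lemmas~\ref{lem:cuts} and~\ref{lem:turn}. Apart from the
two cuts, the work is $O(n^2)$. A minimum cut in a network with $n+2$ nodes
takes $O(n^3)$ operations~\cite{gt}. With $m$ arcs of polynomially bounded
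integer capacity, it takes deterministic time $m^{1+o(1)}$~\cite{vdb}.
\end{proof}

\begin{corollary}[Relative errors, unequal samples and margins]\label{cor:app}
Let $D$ be skew of rank two and let $p_{ij}=(1+e^{-D_{ij}})^{-1}$. Two minimum
cuts solve each of the following problems.
\begin{enumerate}
\item[(a)] Find an optimal order for a skew matrix $W$ with
$|W_{ij}-D_{ij}|\le\epsilon_0|D_{ij}|$ for all $i,j$, where
$\epsilon_0=\frac{\rho-1}{\rho+1}=0.1396\ldots$
\item[(b)] Maximize $\prod_{r<s}p_{\sigma_r\sigma_s}^{m_{\sigma_r\sigma_s}}$,
for positive sample sizes $m_{ij}=m_{ji}$ within a factor $\rho$ of one another.
\item[(c)] Maximize the expected number of agreements
$\sum_{r<s}p_{\sigma_r\sigma_s}$, when all $p_{ij}\in[0.12,0.88]$.
\end{enumerate}
\end{corollary}

\begin{proof}
A common positive multiplier can be absorbed into the factors, so only the ratio
of the extreme multipliers matters. In (a) it is at most
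$(1+\epsilon_0)/(1-\epsilon_0)=\rho$. For (b), use the matrix $m_{ij}D_{ij}$.
For (c), use $p_{ij}-p_{ji}=\tanh(D_{ij}/2)$. Here $|D_{ij}|\le2$, so the ratio
is at most $1/\tanh1<1.314$.
\end{proof}

If $D$ has no zero entry off the diagonal, part (a) describes a box of full
dimension $\binom n2$. Almost every matrix in it has the largest possible rank.

\section{The turning bound}\label{sec:turn}

In this section we assume that the factors are pairwise linearly independent and
that all $c_{ij}<\rho$. Appendix~\ref{app} removes both assumptions.

Fix an optimal order and identify items with their vectors. By~\eqref{eq:swap},
consecutive items have positive determinant. We use the lift whose steps all lie
in $(0,\pi)$. A \emph{block} is a set of consecutive items. A block inside an
open half-plane is listed counterclockwise. We may apply any linear map of
positive determinant to the factors, since this only rescales $W$.

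Put $\eta=\rho-1$. We will use
\[
 1+1/\rho=\rho^2,\qquad \rho^2<2,\qquad \eta\rho<1 .
\]
The function $\psi(t)=\max(t,\rho t)=t+\eta t_+$ is subadditive and positively
homogeneous, and $W_{ij}\le\psi(\det(h_i,h_j))$. Write
\[
 \Psi(S,T)=\sum_{s\in S,\,t\in T}\psi(\det(s,t)).
\]
For a linear functional $u$, let $u(S)=\sum_{s\in S}u(s)$.

\begin{lemma}[Block exchange]\label{lem:exch}
Let $X,Y_1,Y_2,Z$ be consecutive, possibly empty, blocks with $X\cup Z$ in an
open half-plane. Then
\begin{equation}\label{eq:exch}
 w:=\sum_{x\in X,\,z\in Z}\det(z,x)_+
 \ \le\ \Psi(X,Y_2)+\Psi(Y_1,Y_2)+\Psi(Y_1,Z).
\end{equation}
The inequality survives \emph{shrinking}, that is, multiplying all vectors of
$X$ by one number in $[0,1]$ and all vectors of $Z$ by another.
\end{lemma}

\begin{proof}
Replace $XY_1Y_2Z$ by $Y_2MY_1$, where $M$ lists $X\cup Z$ counterclockwise.
This reverses the pairs in $X\times Y_2$, $Y_1\times Y_2$ and $Y_1\times Z$,
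and the pairs $(x,z)$ with $\det(z,x)>0$. The last pairs have
$W_{xz}\le-\det(z,x)$, so~\eqref{eq:swap} gives~\eqref{eq:exch}.

Both sides are affine in each shrinking factor separately. The inequality holds
at the four corners of $[0,1]^2$, because $X$ or $Z$ may be taken empty. Hence
it holds on the whole square.
\end{proof}

\begin{lemma}[Positive part of a sum]\label{lem:prob}
If $x,z$ are independent, finitely supported real random variables with
$\E\psi(x)=\E\psi(z)=c$, then $\E(x+z)_+\ge\rho c$.
\end{lemma}

\begin{proof}
We may assume $c>0$. Put $e=c/\rho$, $P=\E x_+$ and $Q=\E z_+$. Then
$\E x_-=\rho(P-e)$ and $\E z_-=\rho(Q-e)$, so $P,Q\ge e$. Let $a=\Pr(x>0)$ and
$b=\Pr(z>0)$, with $a\le b$ by symmetry.

Fix $\lambda\in[0,1]$. Bound $(x+z)_+$ from below by $x+z$ when both variables
are positive, by $\lambda(x+z)$ when only $x$ is, by $(x+z)/\rho$ when only $z$
is, and by $0$ otherwise. With $d=a+(1-a)/\rho$, this gives
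\begin{align*}
 \E(x+z)_+&\ge bP+aQ+\lambda\bigl[(1-b)P-a\rho(Q-e)\bigr]
              +\tfrac1\rho\bigl[(1-a)Q-b\rho(P-e)\bigr]\\
 &=be+\lambda(1-b)P+de+(d-\lambda\rho a)(Q-e).
\end{align*}
If $\lambda\rho a\le d$, this is at least $e\,[b+\lambda(1-b)+d]$.

When $a\le1/2$, take $\lambda=1$, which is allowed because
$\rho/2<1/\rho\le d$. The bracket is $1+d$. When $a>1/2$, take $\lambda=1/\rho$.
The bracket is $2/\rho+(a+b)(1-1/\rho)$, and $a+b>1$. In both cases the bracket
is at least $1+1/\rho=\rho^2$, and $\rho^2e=\rho c$.
\end{proof}

\begin{lemma}[Three half-turns]\label{lem:three}
Let $X,Y,Z$ be consecutive nonempty blocks. If a linear functional $u$ is
positive on $X\cup Z$ and negative on $Y$, then
\[
 \rho\min\{u(X),u(Z)\}\le-u(Y).
\]
\end{lemma}

\begin{proof}
Suppose not. Scale $u$ so that $u(Y)=-1$, and shrink $X$ and $Z$ so that
$u(X)=u(Z)=m>1/\rho$. Take $u$ as the first coordinate. Vectors $h,h'$ of slopes
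$s,s'$ then have $\det(h,h')=u(h)u(h')(s'-s)$.

Draw one vector independently from each of $X,Y,Z$, with probabilities
proportional to $|u|$, and call their slopes $x,y,z$. By continuity there is a
$t$ with $\E\psi(x-t)=\E\psi(t-z)$. After a shear, $t=0$. Call the common value
$c$. We claim that
\begin{equation}\label{eq:wmc}
 w=m^2\,\E(x-z)_+>mc .
\end{equation}
This is clear for $c<0$. For $c>0$ it follows from Lemma~\ref{lem:prob}, applied
to $x$ and $-z$. For $c=0$ we have $\max x\ge0\ge\min z$, and distinct items
have distinct slopes, so $w>0$.

Put $y^\pm=\E y_\pm$. Apply~\eqref{eq:exch} first with $(Y_1,Y_2)=(\emptyset,Y)$
and then with $(Y,\emptyset)$. By subadditivity,
\[
 w\le m(c+\rho y^--y^+),\qquad w\le m(c+\rho y^+-y^-).
\]
With~\eqref{eq:wmc}, these give $y^+<\rho y^-$ and $y^-<\rho y^+$. Therefore
\begin{equation}\label{eq:bal}
 m(y^++y^-)\ge m(1+1/\rho)\max(y^+,y^-)\ge\rho\max(y^+,y^-).
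\end{equation}

Slopes increase along $Y$. Let $Y_1$ be its part of negative slope, let $Y_2$ be
the rest, and put $p=\Pr(y<0)$. The three terms of~\eqref{eq:exch} give
\[
 w\le m\bigl[(1-p)c-y^+\bigr]+\rho\bigl[py^++(1-p)y^-\bigr]+m\bigl[pc-y^-\bigr].
\]
By~\eqref{eq:bal} the right side is at most $mc$, which
contradicts~\eqref{eq:wmc}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:turn}]
Suppose the turn exceeds $3\pi$. Choose a shortest block $a,\ldots,b$ with
$\theta_b-\theta_a>3\pi$. This difference is below $4\pi$, so $\det(a,b)<0$.

\smallskip\noindent\emph{Coordinates.}
Use the positively oriented coordinates $u=\det(a,\cdot)$ and
$v=\det(\cdot,b)$. In them we may take $\theta_a=-\pi/2$ and $\theta_b=3\pi$. By
minimality, the items between $a$ and $b$ have angles in $(0,5\pi/2)$. Divide
them into blocks $X,Y,Z$ with angles in
\[
 (0,\pi/2),\qquad(\pi/2,2\pi),\qquad(2\pi,5\pi/2).
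\]
Steps are shorter than $\pi$, so every open interval of length $\pi$ between
$\theta_a$ and $\theta_b$ contains an item. In particular $X$ and $Z$ are
nonempty. Define
\[
 U=\sum_{y\in Y}u(y)_-,\quad V=\sum_{y\in Y}v(y)_-,\quad
 \alpha=\sum_{y\in Y}v(y)_+,\quad \beta=\sum_{y\in Y}u(y)_+ .
\]

Move $a$ past the following items of angle below $3\pi/2$. By~\eqref{eq:swap}
and $c_{ij}<\rho$, we get $0<U<\rho u(X)$. Moving $b$ ahead of the preceding
items of angle above $\pi$ gives $0<V<\rho v(Z)$. Now apply
Lemma~\ref{lem:three} to the three blocks between $a$ and $b$ on which $u$ has
constant sign, and likewise for $v$. This yields
\[
 \rho\,(\beta+u(Z))\le U,\qquad \rho\,(\alpha+v(X))\le V .
\]
Shrink $X$ and $Z$ until $\rho u(X)=U$ and $\rho v(Z)=V$. Both shrinking factors
are below $1$, so the last two inequalities become strict. Then rescale one axis
so that $u(X)+u(Z)=v(X)+v(Z)$. From here on, all quantities refer to the shrunk
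vectors in these coordinates.

Write the sum of $X$ as $(m,p)$ and the sum of $Z$ as $(q,m')$. We have arranged
that
\begin{equation}\label{eq:AB}
 A:=m'-p>\alpha,\qquad B:=m-q>\beta,\qquad
 \delta:=m-p=m'-q=\tfrac12(A+B)>0 .
\end{equation}

\smallskip\noindent\emph{Two exchanges.}
Split $Y$ into $Y_1,Y_2$ at angle $5\pi/4$. Express each vector of $Y$ as a
nonnegative combination of the two adjacent directions that enclose it in the
list
\[
 (0,1),\quad(-1,0),\quad(-1,-1),\quad(0,-1),\quad(1,0).
\]
The vectors of $Y_1$ use the first three directions, with total coefficients
$\alpha,s_1,r_1$. Those of $Y_2$ use the last three, with totals
$r_2,s_2,\beta$. For $r=r_1+r_2$ we have
\begin{equation}\label{eq:rs}
 r+s_1=U=\rho m,\qquad r+s_2=V=\rho m'.
\end{equation}
Put $\psi_X=\sum_{x\in X}\psi(v(x)-u(x))$ and
$\psi_Z=\sum_{z\in Z}\psi(u(z)-v(z))$. Expanding in the five directions and
using subadditivity gives
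\begin{align*}
 \Psi(X,Y_1)&\le r_1\psi_X+\rho(m\alpha+ps_1),\\
 \Psi(X,Y_2)&\le r_2\psi_X-ms_2-p\beta,\\
 \Psi(Y_1,Z)&\le r_1\psi_Z-m's_1-q\alpha,\\
 \Psi(Y_1,Y_2)&\le\rho\bigl[r_1(s_2+\beta)+r_2(s_1+\alpha)+s_1s_2\bigr]-\alpha\beta .
\end{align*}
Reversing the order and exchanging the axes interchanges the roles of $X$ and
$Z$. So we may assume that
\[
 \psi_Z+\rho(s_2+\beta)\ge\psi_X+\rho(s_1+\alpha).
\]
The sum of the last three bounds then does not decrease when $(r_1,r_2)$ is
replaced by $(r,0)$. Let $g_X=w-r\psi_X$ and $g_Z=w-r\psi_Z$.
Applying~\eqref{eq:exch} to the splits $(\emptyset,Y)$ and $(Y_1,Y_2)$, and
using~\eqref{eq:rs}, we obtain
\begin{align}
 g_X+ms_2+p\beta&\le\rho(m\alpha+ps_1),\label{eq:I}\\
 g_Z+ms_2+p\beta+m's_1+q\alpha+\alpha\beta&\le\rho^2ms_2+\rho r\beta.\label{eq:II}
\end{align}
Add $1/\rho$ times~\eqref{eq:I} to~\eqref{eq:II}. Since $1+1/\rho=\rho^2$, the
terms in $s_2$ cancel and leave
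\begin{equation}\label{eq:star}
 g_Z+g_X/\rho+As_1\ \le\ \rho(r-\rho p)\,\beta+\alpha\,(B-\beta).
\end{equation}

\smallskip\noindent\emph{The contradiction.}
Let $X'=\{x\in X:v(x)>u(x)\}$ and $P=v(X')-u(X')$, so that
$\psi_X=\eta P-\delta$. Summing $\det(z,x)$ over $Z\times X'$ gives
\[
 w\ge q\,v(X')-m'u(X')=m'P-\delta\,v(X')\ge m'P-\delta p .
\]
Since $\eta r/m'\le\eta\rho<1$, it follows that $g_X\ge r\delta(1-\eta p/m')$.
Symmetrically, $g_Z\ge r\delta(1-\eta q/m)$. As $p<m'$ and $\eta<1$,
\[
 g_X\ge(2-\rho)\,r\delta,\qquad g_Z\ge r\delta B/m .
\]
Because $B\le m$, the left side of~\eqref{eq:star} is at least $B\Gamma$, where
\[
 \Gamma=\frac{2r\delta/\rho+As_1}{m}.
\]
From $2/\rho>\rho$ and $r\le\rho m$ we get
$\Gamma\ge\rho r\delta/m=\rho(r-rp/m)\ge\rho(r-\rho p)$. From $2\delta\ge A$,
\eqref{eq:rs} and~\eqref{eq:AB} we get $\Gamma\ge A(r+s_1)/(\rho m)=A>\alpha$.
Since $0\le\beta<B$, the right side of~\eqref{eq:star} is strictly less than
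$B\Gamma$. This is a contradiction.
\end{proof}

\section{Tightness and hardness}\label{sec:tight}

The constructions use $e_0=(1,0)$, $e_1=(0,1)$ and $e_2=(-1,-1)$. With indices
modulo $3$, these satisfy $\det(e_i,e_{i+1})=1$.

\subsection{Separation from angular sorting}

Take four items $x=e_0$, $y=se_1$, $y'=te_2$ and $z=e_0$, with $s,t>0$. Give the
arcs of the path $x\to y\to y'\to z$ multiplier $\kappa$, so that their weights
are $\kappa s$, $\kappa st$ and $\kappa t$. The other arcs are $y'\to x$ and
$z\to y$, with multiplier $1$ and weights $t$ and $s$. The digraph consists of
two triangles sharing the arc $y\to y'$. Hence $(x,y,y',z)$ is the unique
optimum whenever
\begin{equation}\label{eq:four}
 t<\kappa s,\qquad s<\kappa t,\qquad s+t<\kappa st .
\end{equation}
For any $\kappa>1$, take $s=t=2$ and rotate $z$ slightly counterclockwise. The
optimum is unchanged, but the angular cycle is now $(x,z,y,y')$. None of its
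cyclic shifts is optimal.

\begin{theorem}[The constant $\rho$ is sharp]\label{thm:tight}
For every $\kappa>\rho$ there is a $\kappa$-distorted matrix on six items for
which \CutTwice returns a suboptimal order, however ties are broken. In
particular, no optimal order has a lift of turn at most $3\pi$.
\end{theorem}

\begin{proof}
The values $s=\rho$ and $t=\rho^2$ satisfy~\eqref{eq:four}. For small $\eps>0$,
add the items $a=\eps e_2$ and $b=-\eps(e_2+\eps e_0)$. Set
$c_{ax}=\rho+\eps^2/2$ and $c_{zb}=\kappa$, and let the other new multipliers be
$1$. The new arcs and their weights are
\[
\begin{array}{cccccccc}
a\to x&y\to a&a\to z&x\to b&z\to b&b\to y&b\to y'&b\to a\\
\rho\eps+\eps^3/2&\rho\eps&\eps&\eps&\kappa\eps&\rho\eps(1-\eps)&\rho^2\eps^2&\eps^3 .
\end{array}
\]
The weights of order $1$ force an optimal ranking to contain $(x,y,y',z)$ in
that order. The weights of order $\eps$ then force $b$ after $z$, and force $a$
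either first or between $y$ and $z$. Placing $a$ first is cheaper by $\eps^3/2$.
So the unique optimum is $\sigma=(a,x,y,y',z,b)$.

The order $(x,y,a,y',z,b)$ has a lift of turn below $3\pi$. By
Lemma~\ref{lem:cuts}, the final labels satisfy $G(\ell)\le C(\sigma)+\eps^3/2$.
Suppose the algorithm returns $\sigma$, so that its backward arcs have
$k_{ij}\ge1$. Every arc weighs at least $\eps^3$. Hence backward arcs have
$k_{ij}=1$ and forward arcs have $k_{ij}\le0$. Thus $\sum k_{ij}\le1$ around the
cycle $a\to x\to y\to y'\to z\to b\to a$. But the angles of this cycle add up to
$4\pi$, contradicting Proposition~\ref{prop:laps}. The last assertion follows
from Lemma~\ref{lem:cuts}.
\end{proof}

\subsection{Hardness above distortion two}

\begin{theorem}[Bounded distortion is hard]\label{thm:hard}
For every fixed $\kappa>2$, finding an optimal order of a rational
$\kappa$-distorted matrix is NP-hard. This holds even if the factors are
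supplied and lie on three rays.
\end{theorem}

\begin{proof}
We may assume that $\kappa$ is rational and at most $3$. We reduce from
unweighted Max-Cut, which is NP-hard~\cite{gjs}. Let the graph have vertices
$1,\ldots,N$ and edge set $E$.

\smallskip\noindent\emph{Construction.}
Put $M=\lceil20N^2/(\kappa-2)\rceil$ and $m_k=M^{-k}$. Vertex $k$ gets a
\emph{group} of six items $(k,i)$, $i\in\mathbb Z_6$, with factors $m_ke_i$. The
arcs leaving $(k,i)$ go to $(l,i+1)$ and $(l,i+4)$, for all $l$. Their
\emph{base weight} is $m_km_l$, except that $(k,i)\to(k,i+1)$ has base weight
$\kappa m_k^2$.

For each edge $\{k,l\}$, \emph{mark} the twelve arcs $(k,i)\to(l,i+4)$ and
$(l,i)\to(k,i+4)$. Add $\eps=(\kappa-2)m_N^2/(13N^2)$ to the weight of each
marked arc. All multipliers lie in $[1,\kappa]$, and all numbers have polynomial
bit length. The total added weight is less than $g=(\kappa-2)m_N^2/2$.

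If in-degree equals out-degree at every vertex of a digraph, then its number of
backward arcs is invariant under cyclic shifts of the order (see~\cite{pv}).
Each arc set counted below has this property, so we read orders cyclically.

\smallskip\noindent\emph{One group.}
The arcs inside group $k$ form a hexagon with weights $\kappa m_k^2$ and two
triangles with weights $m_k^2$. Call the group \emph{regular} if it appears in
the cyclic order $0,1,\ldots,5$. Its cost is then $(\kappa+4)m_k^2$. Otherwise
the hexagon has at least two backward arcs and each triangle has at least one,
so the cost is at least $(2\kappa+2)m_k^2$.

\smallskip\noindent\emph{Two groups.}
Let group $k$ be regular, and shift the order so that this group reads
$0,\ldots,5$. An item $(l,i)$ of another group has four neighbors in group $k$.
As it moves past them, its number of backward arcs to or from them runs through
$2,1,2,1,2$ if $i\equiv1\pmod3$, and through $2,3,2,3,2$ otherwise. So at least
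ten arcs between the two groups are backward. Equality holds exactly when
\begin{equation}\label{eq:slot}
 \text{each $(l,i)$ lies cyclically between $(k,j-1)$ and $(k,j+1)$ for some
 $j\equiv i\ (\mathrm{mod}\ 3)$.}
\end{equation}

\smallskip\noindent\emph{Base cost.}
Call an order \emph{good} if all groups are regular and~\eqref{eq:slot} holds
for all $k<l$. Its base cost is
$C_0=(\kappa+4)\sum_km_k^2+10\sum_{k<l}m_km_l$. If an order is not good but all
groups are regular, its base cost is at least $C_0+m_N^2\ge C_0+g$. If $k$ is
the first irregular group, the base cost is at least
\[
 C_0+(\kappa-2)m_k^2-10\sum_{k\le j<l}m_jm_l
 \ \ge\ C_0+(\kappa-2-10N^2/M)\,m_k^2\ \ge\ C_0+g .
\]

\smallskip\noindent\emph{Good orders encode cuts.}
For $\xi\in\{0,1\}^N$, arrange the six blocks
\[
 B_j=\{(k,j+3\xi_k):1\le k\le N\},\qquad j\in\mathbb Z_6,
\]
in cyclic order, with any order inside each block. The result is good, and its
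total cost is below $C_0+g$. Hence every optimal order is good.

Conversely, every good order has this form. Suppose inductively that the groups
$1,\ldots,l-1$ form such blocks. The ranges from $B_{j-1}$ to $B_{j+1}$ and from
$B_{j+2}$ to $B_{j+4}$ are disjoint. So~\eqref{eq:slot} places $(l,i)$ after all
of $B_{j_i-1}$ and before all of $B_{j_i+1}$, for a single index
$j_i\equiv i\pmod3$. Unroll the cyclic order periodically. Since group $l$ is
regular, $j_{i+6}=j_i+6$ and $j_{i+1}-j_i>-2$. Each difference is $1$ modulo $3$
and six consecutive differences sum to $6$, so all of them equal $1$. Thus
$(l,i)$ can be added to $B_{j_i}$ for every $i$, which completes the induction.

The twelve marked arcs of an edge $\{k,l\}$ form disjoint directed cycles. Each
arc advances four blocks if $\xi_k=\xi_l$, and one block otherwise. A cycle has
one backward arc for each trip around the order. So $12\cdot4/6=8$ marked arcs
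are backward in the first case, and $12/6=2$ in the second. The optimal cost is
therefore $C_0+\eps(8|E|-6K)$, where $K$ is the size of a maximum cut.
\end{proof}

\section{From sign-only to weighted aggregation}

The sign-only and weighted objectives can have different optima~\cite{lcy}. They
are the endpoints of the family~\eqref{eq:power}, and the turning bound holds
throughout that family.

\begin{theorem}[Signed powers]\label{thm:power}
If $W$ has the form~\eqref{eq:power}, some optimal order has a lift of turn at
most $3\pi$. Hence \CutTwice returns an optimal order without knowing $\gamma$.
\end{theorem}

\begin{proof}
By Appendix~\ref{app}, we may assume that $0<\gamma<1$ and that the factors are
pairwise independent. Lift an optimal order with steps in $(0,\pi)$, and suppose
that its turn exceeds $3\pi$. Let $a$ be the first item, let $X,Y,Z$ be the
blocks in the next three half-turns, and let $b$ be the item after $Z$.

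Choose positively oriented coordinates $(u,v)$ with $h_a=(0,-1)$. Name every
other item by its slope, and give it mass $\mu_i=|u_i|^\gamma$. Put
$f(s)=\sgn(s)|s|^\gamma$ and $f_+=\max(f,0)$. Then
\[
 W_{ai}=\sgn(u_i)\,\mu_i,\qquad W_{ij}=\sgn(u_iu_j)\,\mu_i\mu_jf(j-i).
\]
Here $u>0$ on $X\cup Z$ and $u<0$ on $Y\cup\{b\}$. Slopes increase along each of
the three blocks.

\smallskip\noindent\emph{The two ends.}
Moving $a$ past $X$ and $Y$ gives $\mu(X)\ge\mu(Y)$. Let
$\Delta(s)=\mu(Z\cap[s,\infty))-\mu(Y\cap[s,\infty))$. Moving $b$ ahead of $Z$
and of $Y\cap(b,\infty)$ gives
\[
 0\le\sum_{z\in Z}\mu_zf(z-b)-\sum_{y\in Y}\mu_yf_+(y-b)
  \le\int_b^\infty\Delta(s)f'(s-b)\,ds .
\]
Also $\max Z>b$, because the last item of $Z$ has an arc to $b$. If $\Delta$
were negative on $Z$, it would be negative up to $\max Z$ and nonpositive
afterward, and the integral would be negative. So a maximizer $t$ of $\Delta$
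over $Z$ has $\Delta(t)\ge0$.

Put $Z'=Z\cap[t,\infty)$. Each $z'\in Z\setminus Z'$ satisfies
$\mu(Z\cap[z',t))\le\mu(Y\cap[z',t))$. Working from right to left, we can
therefore match all the mass of $Z\setminus Z'$ to part of the mass of $Y$,
using only pairs with $z'<y<t$.

\smallskip\noindent\emph{Two merges.}
Define
\[
 F(s)=\sum_{y\in Y}\mu_yf(s-y)-\sum_{z'\in Z\setminus Z'}\mu_{z'}f_+(s-z'),
 \qquad w=\sum_{x\in X,\,z\in Z'}\mu_x\mu_zf_+(x-z).
\]
Move $X$ past $Y$ and merge it with $Z$ by slope. Then~\eqref{eq:swap} gives
$\sum_{x\in X}\mu_xF(x)\ge w$. Merging $Z'$ into $X$ instead gives
$-\sum_{z\in Z'}\mu_zF(z)\ge w$. Together,
\[
 \sum_{x\in X,\,z\in Z'}\mu_x\mu_z\bigl(F(x)-F(z)\bigr)\ge\bigl(\mu(X)+\mu(Z')\bigr)w .
\]
For a contradiction it suffices to show, for all $x\in X$ and $z\in Z'$, that
\begin{equation}\label{eq:point}
 F(x)-F(z)<\bigl(\mu(X)+\mu(Z')\bigr)f_+(x-z).
\end{equation}

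Suppose $x>z$. By subadditivity of $f$ on $[0,\infty)$, the difference
$f(x-y)-f(z-y)$ is at most $f(x-z)$ unless $z<y<x$. In that case it is less than
$2f(x-z)$. These exceptional items have total mass at most $\mu(Z')$, since
$\Delta(t)\ge0$. The sum subtracted in $F$ is nondecreasing in $s$. As
$\mu(Y)\le\mu(X)$ and $\mu(Z')>0$, we obtain~\eqref{eq:point}.

Suppose $x<z$. Unmatched mass at $y$ contributes a multiple of the strictly
increasing function $f(s-y)$ to $F$. A matched pair $z'<y<z$ contributes a
multiple of $\chi(s)=f(s-y)-f_+(s-z')$. Strict concavity makes $\chi$ strictly
increasing on $[y,\infty)$. For $s\le y$, monotonicity and subadditivity give
$\chi(s)\le-f(y-z')=\chi(y)$. Hence $\chi(x)<\chi(z)$. So $F(x)<F(z)$, which
is~\eqref{eq:point}.

The claim about \CutTwice follows from Lemma~\ref{lem:cuts}.
\end{proof}

\section{Related work}

\textbf{Rank-two ranking.} The closest result is that of Liu, Chen and
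Yan~\cite{lcy}, who reduce the rank-two problem to a polygon area inequality
that also appears in~\cite{bf}. We take from them the determinant formulation
and the idea of testing an optimum by block swaps. Distortion destroys the area
identity, and Lemma~\ref{lem:turn} takes its place. The sign-only case is due to
Veerathu and Rajkumar~\cite{vr} and Rajkumar, Veerathu and Mir~\cite{rvm}.

\textbf{Other exact classes.} Song, Yang and Zang~\cite{syz} solve weighted
feedback arc set on cycle-Mengerian tournaments. There the sign pattern alone
makes every weighting tractable. For our sign patterns, Theorem~\ref{thm:hard}
shows that the weights must be restricted unless $\mathrm P=\mathrm{NP}$.
Entrywise multiplicative perturbations are central to the stable instances of
Bilu and Linial~\cite{bl}. Stability assumes that the optimum does not move,
whereas we allow it to.

\textbf{Labels and cuts.} Minimizing convex functions of label differences by
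repeated minimum cuts is a known method. Kolmogorov and Shioura~\cite{ks} bound
the number of cuts by the range of the labels, and the last part of
Lemma~\ref{lem:cuts} is a special case of this principle. Winding numbers of
cycles have also been combined with network flows in min--max theorems for
cyclically ordered digraphs~\cite{sebo}. Our contribution is the proof that
three laps capture the unrestricted ranking optimum.

\section{Limitations}

The complexity for $\rho<\kappa\le2$ is open, since Theorem~\ref{thm:tight} does
not exclude other algorithms. The reduction in Theorem~\ref{thm:hard} uses
weights of exponential range and does not show strong NP-hardness.

The distortion model preserves signs and zeros. It excludes missing comparisons
and additive noise that reverses a near tie. Membership in the class is a
promise: it is easy to check against given factors, but we do not show how to
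find them. When exact rank-two factors are available, the $O(n\log n)$ time of
\CloseSort is better. We report no experiments.

\section{Conclusion}

Exact maximum-likelihood ranking extends from rank-two matrices to all their
entrywise distortions by a factor of at most $\rho$, and to their signed powers
with exponent in $[0,1]$. In both classes some optimal ranking makes at most one
and a half turns, and two minimum cuts find an optimum. The largest distortion
that any polynomial algorithm can tolerate lies between $\rho$ and $2$, unless
$\mathrm P=\mathrm{NP}$.

\appendix
\section{Degeneracies}\label{app}

The turning bound passes to limits. Suppose that $W^{(\nu)}\to W$, that the
factors of $W^{(\nu)}$ converge to the nonzero factors of $W$, and that each
$W^{(\nu)}$ has an optimal order with a lift of turn at most $3\pi$. Normalize
the first angle of each lift to lie in $[0,2\pi)$. Along a subsequence, the
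order is fixed and the lifts converge. Costs are continuous in the matrix, so
this order is optimal for $W$. The limiting angles form a lift of turn at most
$3\pi$.

For Lemma~\ref{lem:turn}, approximate the factors by pairwise independent ones
and the multipliers by numbers in $[1,\rho)$. For Theorem~\ref{thm:power}, first
fix $\gamma\in(0,1)$ and approximate the factors. Then fix the factors and let
$\gamma$ tend to $0$ or $1$. Entries with zero determinant stay zero in this
last step, which is how~\eqref{eq:power} is read at $\gamma=0$.
Proposition~\ref{prop:laps} and Lemma~\ref{lem:cuts} already allow parallel and
antipodal factors, so the algorithm needs no perturbation.

\end{document}
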